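\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}{Remark}[section]
\newcommand{\bv}{{\bf v}}
\newcommand{\by}{{\bf y}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bq}{{\bf q}}
\newcommand{\res}{\boldsymbol{\rho}}
\newcommand{\ii}{{\rm i}}
\newcommand{\HH}{{\rm H}}
\newcommand{\TT}{{\rm T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\begin{center}
\Large\bf A residual for matrix functions and the cost of a reliable error bound, with applications to $\varphi$-functions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
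\end{center}

\begin{abstract}
An approximate solution of a linear system can be checked with one matrix-vector product. We ask how many products are needed to check an approximation to $f(A)\bv$. The check is deterministic, works in exact arithmetic, may use untrusted auxiliary vectors, and must be valid for all matrices with numerical range in a given closed convex set $\Omega$. First, we define a residual for any bounded $f$ that is continuous on $\Omega$ and analytic inside. It bounds the error however the approximation was obtained. Second, we show that the cost of checking is governed by rational approximation. If the best rational approximation errors $E_s$ of $f$ on $\Omega$ are positive and decay faster than every power of the degree $s$, then the smallest error that $s$ products can certify in the worst case is $E_s^{1+o(1)}$, and the new residual attains it. Third, we determine the cost for exponential integrators. For Hermitian positive semidefinite matrices of arbitrary norm, $(1+o(1))\ln(1/\varepsilon)/\ln 9.28903\ldots$ products are necessary and sufficient to certify any fixed finite set of $\varphi$-functions to accuracy $\varepsilon$. For accretive matrices the cost of $\varphi_\ell$, $\ell\ge1$, is of exact order $\varepsilon^{-1/\ell}$. For the exponential of accretive matrices with numerical radius at most $\omega$, it lies between $(1-\varepsilon)\omega/\pi$ and $\omega/\pi$, up to terms of lower order in $\omega$.

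\medskip
\noindent{\bf Keywords:} Matrix functions, $\varphi$-functions, Residual, A posteriori error bound, Rational approximation, Matrix-vector complexity.

\noindent{\bf AMS classifications:} 65F60, 41A20, 65Y20.
\end{abstract}

\section{Introduction}

Each step of an exponential integrator \cite{HO} requires vectors of the form $\varphi_\ell(-tA)\bv$, where $A$ is a large matrix and
\begin{equation}\label{rec}
\varphi_0(z)=e^z,\qquad \varphi_{\ell-1}(z)=z\varphi_\ell(z)+\frac{1}{(\ell-1)!},\quad \ell=1,2,\ldots
\end{equation}
These vectors, and the action $f(A)\bv$ of other matrix functions, are usually approximated by Krylov subspace methods; see the survey \cite{Survey}. A long computation involves restarts, quadrature and inexact inner solves, so one would like to check its outcome. For a linear system this is done by forming $\bv-A\by$, which takes one product and requires no trust in the solver. No such formula is available for the exponential.

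Several substitutes have been developed. Saad \cite{Saad} derived error estimates from the Arnoldi decomposition, and Jia and Lv \cite{JL} extended their analysis. Botchev, Grimm and Hochbruck \cite{BGH} studied the defect in the underlying differential equation as a residual of the matrix exponential; later developments are in \cite{BKT,KS}. A posteriori bounds for general $f$ are given in \cite{CGMM,MR,Sim} for polynomial and rational Krylov methods. All of these use the decomposition or the trajectory that produced the approximation. They therefore rest on all the products that went into it.

The starting point of this work is the paper of Wu, Zhang and Xu \cite{WZX}, who identify the missing residual as one of the main difficulties with $\varphi$-functions. They show that, for Arnoldi and harmonic Arnoldi approximations $\by_\ell\approx\varphi_\ell(-tA)\bv$ with $\ell\ge1$, the differential equation residual equals $1/t$ times the defect
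\begin{equation}\label{defect}
-tA\by_\ell-\by_{\ell-1}+\frac{\bv}{(\ell-1)!}
\end{equation}
in (\ref{rec}). This has the desired form, since it needs one product and one auxiliary vector. However, their error bounds involve the projected matrix, and for arbitrary vectors (\ref{defect}) proves nothing: it vanishes for any $\by_\ell$ and a suitable $\by_{\ell-1}$. This raises a question. {\it If auxiliary vectors may be supplied but not trusted, how many products does a reliable error bound need?}

Lower bounds on the number of products are known for solving linear systems \cite{DEM,Nem}, where the relevant quantity is a polynomial degree. They do not apply here, since the auxiliary vectors may depend on $A$ in any way and may include the exact answer. We are not aware of earlier lower bounds in this setting.

We show that the answer is a rational degree. Let $\Omega$ be closed and convex, and let $f$ be bounded, continuous on $\Omega$ and analytic in its interior. Let $c_s$ be the smallest error that a deterministic test with $s$ products can certify, in exact arithmetic, for all unit vectors $\bv$ and all matrices with numerical range in $\Omega$. Let $E_s$ be the error of best rational approximation of degree $s$ to $f$ on $\Omega$. Our main result is that
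\[
c_s\le(1+\sqrt2)E_s,\qquad E_s\le CN^{10}(c_s+E_N)\quad\mbox{for all } N\ge1,
\]
with an absolute constant $C$. The first inequality is easy. The second implies that $\ln c_s\sim\ln E_s$ whenever $E_s>0$ decays faster than every power of $s$. In that case no choice of auxiliary vectors certifies asymptotically more digits than a rational Krylov subspace does. For $\varphi_\ell(-tA)\bv$ with fixed $\ell$, the worst-case number of products needed to certify the error $\varepsilon$ is as follows.

\begin{center}
\begin{tabular}{|l|c|l|}\hline
Numerical range of $tA$ in & $\ell$ & Number of products\\ \hline
$[0,\infty)$ & $\ell\ge0$ & $(1+o(1))\ln(1/\varepsilon)/\ln9.28903\ldots$, $\varepsilon\to0$\\ \hline
${\rm Re}\,z\ge0$ & $\ell\ge1$ & $\Theta(\varepsilon^{-1/\ell})$, $\varepsilon\to0$\\ \hline
${\rm Re}\,z\ge0$, $|z|\le\omega$ & $\ell=0$ & $(1-O(\varepsilon)+o(1))\,\omega/\pi$, $\omega\to\infty$\\ \hline
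\end{tabular}
\end{center}

The lower bounds use the adversary argument of information-based complexity \cite{Nem}. They also draw on the link between Loewner matrices and rational functions \cite{AA}, on Hankel singular values \cite{Glover,TG}, and on the transfer of rational approximations by the Faber operator \cite{BR,Ell}. The scalar approximation rates behind the first two rows of the table are known \cite{GLP,GR,SS}. What is new is that they limit every deterministic test.

The rest of the paper is arranged as follows. Section 2 introduces the residual and compares it with the error and with other error bounds. Section 3 contains the main theorem. Section 4 applies it to $\varphi$-functions.

\section{A residual for matrix functions}

Throughout, $\Omega\subset\mathbb C$ is closed and convex with more than one point, and $\cM(\Omega)$ is the set of complex square matrices, of all orders, whose numerical range $W(A)$ lies in $\Omega$. Let $\cA(\Omega)$ be the set of functions that are continuous on $\Omega$ and analytic in its interior. If $\Omega$ is a real interval, these are the Hermitian matrices with spectrum in $\Omega$ and the continuous functions. We assume that $f\in\cA(\Omega)$ is bounded and that $\|\bv\|_2=1$. We write $\|\cdot\|_\Omega$ for the supremum over $\Omega$ of the modulus or the 2-norm, $f[\xi,\eta]$ for the divided difference, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The letter $C$ denotes absolute constants.

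A rational function has degree at most $s$ if it equals $P/Q$ with $\deg P,\deg Q\le s$. We denote by $E_s(f,\Omega)$ the infimum of $\|f-r\|_\Omega$ over such functions $r$ without poles in $\Omega$. By the theorem of Crouzeix and Palencia \cite{CP}, every matrix-valued function $F$ with entries in $\cA(\Omega)$ satisfies
\begin{equation}\label{cp}
\|F(A)\|_2\le\kappa\|F\|_\Omega,\qquad A\in\cM(\Omega),\quad\kappa=1+\sqrt2 .
\end{equation}
We absorb $t$ into $A$ and put $f_\ell(z)=\varphi_\ell(-z)$.

\subsection{The residual and its relationship with the error}

Let $A\in\cM(\Omega)$ have order $n$, and let $\by$ be any approximation to $f(A)\bv$. A {\it witness of rank at most $s$} is a function $\bx(z)$, with entries in $\cA(\Omega)$, whose values lie in the range of an $n\times s$ matrix $X$. We define the {\it residual} of $\by$ with this witness by
\begin{equation}\label{res}
\res(z)=f(z)\bv-\by-(zI-A)\bx(z),\qquad z\in\Omega .
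\end{equation}
The matrix $A$ enters only through the $s$ products $AX$.

\begin{prop}\label{prop:res}
For every $\by$ and every witness of rank at most $s$,
\begin{equation}\label{reliable}
\|f(A)\bv-\by\|_2\le\kappa\sqrt{2s+2}\,\|\res\|_\Omega .
\end{equation}
If $r$ is rational of degree at most $s$ without poles in $\Omega$, then $\bx(z)=r[z,A]\bv$ is a witness of rank at most $s$, and its residual satisfies
\begin{equation}\label{efficient}
\|\res\|_\Omega\le\|f(A)\bv-\by\|_2+(1+\kappa)\|f-r\|_\Omega .
\end{equation}
\end{prop}

\begin{proof}
Consider the linear map that sends $\sum_j\chi_j(z){\bf a}_j$, with $\chi_j\in\cA(\Omega)$ and ${\bf a}_j\in\mathbb C^n$, to $\sum_j\chi_j(A){\bf a}_j$. It annihilates $(zI-A)\bx(z)$, so it sends $\res$ to $f(A)\bv-\by$. Let $\bq_1,\ldots,\bq_d$ be an orthonormal basis of the span of $\bv$, $\by$ and the columns of $X$ and $AX$. Then $d\le2s+2$ and $\res(z)=\sum_j\chi_j(z)\bq_j$. The row $[\chi_1(z),\ldots,\chi_d(z)]$ has norm $\|\res(z)\|_2$, so (\ref{cp}) gives $\|\sum_j\chi_j(A)\bq_j\|_2\le\kappa\sqrt d\,\|\res\|_\Omega$. This is (\ref{reliable}).

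For $r=P/Q$ in lowest terms we have
\begin{equation}\label{bezout}
r[\xi,\eta]=\frac{1}{Q(\xi)Q(\eta)}\cdot\frac{P(\xi)Q(\eta)-P(\eta)Q(\xi)}{\xi-\eta},
\end{equation}
and the last factor is a polynomial of degree less than $s$ in each variable. Hence $r[z,A]\bv$ lies in the span of $A^jQ(A)^{-1}\bv$, $0\le j<s$. For this witness $\res(z)=(f(z)-r(z))\bv+r(A)\bv-\by$, and (\ref{efficient}) follows from (\ref{cp}).
\end{proof}

\begin{rem}
If $r$ has $s$ distinct finite poles $\alpha_j$, the columns of $X$ can be taken as $(A-\alpha_jI)^{-1}\bv$. These can be approximated in the same Krylov subspaces as $\by$. The bound (\ref{reliable}) is valid whatever their accuracy.
\end{rem}

\subsection{The residuals of linear systems and of $\varphi$-functions}

The familiar residuals correspond to particular witnesses. If $f(z)=1/z$ and $0\notin\Omega$, then $\bx(z)=-\by/z$ has rank one and gives $\res(z)=(\bv-A\by)/z$.

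Next let $f=f_\ell$, and let $\by(t)$ be a continuously differentiable trajectory with $\by(0)=\bv/\ell!$ and $\by(1)=\by$. The residual of \cite{BGH,WZX} is
\[
{\bf r}(t)=-A\by(t)-\frac{\ell}{t}\by(t)+\frac{\bv}{t(\ell-1)!}-\by'(t),
\]
where the term in $\bv$ is absent for $\ell=0$. Integration by parts shows that
\[
\bx(z)=-\int_0^1e^{-(1-t)z}t^\ell\by(t)\,dt\quad\mbox{gives}\quad\res(z)=\int_0^1e^{-(1-t)z}t^\ell{\bf r}(t)\,dt .
\]

Finally, let $f$ be entire, $AV_k=V_kT_k+\bw{\bf e}_k^\HH$, $\bv=V_k{\bf e}_1$ and $\by=V_kf(T_k){\bf e}_1$, as in the Arnoldi and harmonic Arnoldi methods. Then $\bx(z)=V_kf[z,T_k]{\bf e}_1$ gives $\res(z)=({\bf e}_k^\HH f[z,T_k]{\bf e}_1)\bw$, which is the error function used for restarting in \cite{EE}. In the last two examples the rank of the witness can be as large as the dimension of the whole search space. By (\ref{efficient}), a rational degree is enough.

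\subsection{Relationship between the residual and other error bounds}

Suppose that the products of $A$ and $A^\HH$ with the vectors of a subspace $\cS$ are known. We show that an error bound deduced from them controls a residual with witness in $\cS$, under two conditions. The bound must not use the order of the matrix, and $\Omega$ must enclose $W(A)$ with some margin. We write $\widehat\bx$ for $\bx$ with a zero appended.

\begin{theorem}\label{thm:univ}
Let $K\supset W(A)$ be compact and convex with diameter $D>0$, and let $\delta>0$. Assume that either

{\rm(a)} $\Omega$ contains all complex numbers within distance $\delta$ of $K$, or

{\rm(b)} $K\subset\Omega\subset\mathbb R$, and $\Omega$ contains all real numbers within distance $\delta$ of $K$.

\noindent Suppose that $\|f(B)\widehat\bv-\widehat\by\|_2\le\beta$ for all $B\in\cM(\Omega)$ of order $n+1$ such that $B\widehat\bx=\widehat{A\bx}$ and $B^\HH\widehat\bx=\widehat{A^\HH\bx}$ for $\bx\in\cS$. Then
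\[
\inf\|\res\|_K\le2(1+D/\delta)\,\beta,
\]
where the infimum is over the witnesses on $K$ with values in $\cS$.
\end{theorem}

\begin{proof}
(a) For $z\in K$ and a unit vector $\bu\perp\cS$, or $\bu={\bf 0}$, the matrix
\[
B=\begin{bmatrix}A&{\bf 0}\\ \delta\bu^\HH&z\end{bmatrix}\quad\mbox{is admissible, and}\quad f(B)\widehat\bv-\widehat\by=\begin{bmatrix}f(A)\bv-\by\\ \delta\bu^\HH f[z,A]\bv\end{bmatrix}.
\]
Let $\Pi$ be the orthogonal projector onto $\cS^\perp$. It follows that $\|f(A)\bv-\by\|_2\le\beta$ and $\|\Pi f[z,A]\bv\|_2\le\beta/\delta$. The witness $\bx(z)=(I-\Pi)f[z,A]\bv$ gives
\[
\res(z)=f(A)\bv-\by+(zI-A)\Pi f[z,A]\bv ,
\]
and $\|zI-A\|_2\le2D$ yields the claim.

(b) Let $z\in K$, and let $\bu$ be a unit vector orthogonal to $(A-zI)\cS$. Then $\bq=(A-zI)\bu$ is orthogonal to $\cS$, and $\|\bq\|_2\le D$. Put $w=1+2D/\delta$ and
\[
B=\begin{bmatrix}A&-\bq/w\\ -\bq^\HH/w&z+\bq^\HH\bu/w^2\end{bmatrix}.
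\]
This matrix is Hermitian and differs from ${\rm diag}(A,z)$ by at most $2D/w\le\delta$ in norm, so it is admissible. It has the eigenvector $[\bu;w]$ with eigenvalue $z$. Taking the inner product with this vector gives $|\bu^\HH(f(z)\bv-\by)|\le(1+w)\beta$. So the distance from $f(z)\bv-\by$ to $(zI-A)\cS$ is at most $(1+w)\beta$.

Given $\gamma>0$, each point of $K$ therefore has a neighborhood on which a constant witness in $\cS$ gives $\|\res(z)\|_2<(1+w)\beta+\gamma$. Since $\res(z)$ is affine in $\bx(z)$, a partition of unity combines these into a continuous witness with the same bound on $K$.
\end{proof}

\begin{rem}
Theorem \ref{thm:univ} concerns each individual problem. It shows that the remaining freedom in designing an error bound lies in the choice of $\cS$. The next section determines how large $\cS$ must be, and needs neither of the two conditions above.
\end{rem}

\section{The number of matrix-vector products in a reliable error bound}

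In this section we describe the admissible tests, state the main theorem, and prove it by means of three lemmas.

\subsection{Reliable tests and the main theorem}

A {\it test with $s$ products} is a deterministic procedure that receives $\bv$, $\by$ and arbitrary auxiliary data. Its only access to $A$ is through at most $s$ products $A\bx$ or $A^\HH\bx$, with adaptively chosen vectors $\bx$. All other operations are exact and free. It returns a number $\beta\in[0,\infty]$. The test is {\it reliable} if
\[
\|f(A)\bv-\by\|_2\le\beta
\]
for every $A\in\cM(\Omega)$ and every input, whether or not the auxiliary data are correct. It {\it certifies} $\varepsilon$ if for every $A\in\cM(\Omega)$ and every unit vector $\bv$, some $\by$ and some auxiliary data lead to $\beta\le\varepsilon$. Let $c_s(f,\Omega)$ be the infimum of the numbers certified by reliable tests with $s$ products. The work of producing $\by$ and the auxiliary data is not counted.

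Consider one run of a reliable test, and let $\cS$ be the span of the vectors it multiplies. If $B\in\cM(\Omega)$ and both $B-A$ and $(B-A)^\HH$ vanish on $\cS$, then the run with $B$ on the same input is identical. Hence
\begin{equation}\label{adv}
\|f(B)\bv-\by\|_2\le\beta .
\end{equation}
This is the only property of tests that our lower bounds use.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every closed convex $\Omega$ with more than one point, every bounded $f\in\cA(\Omega)$, and all integers $s\ge0$ and $N\ge1$,
\begin{align}
c_s(f,\Omega)&\le\kappa E_s(f,\Omega),\label{upper}\\
E_s(f,\Omega)&\le CN^{10}\big(c_s(f,\Omega)+E_N(f,\Omega)\big).\label{lower}
\end{align}
\end{theorem}

\begin{cor}\label{cor}
If in addition $0<E_N(f,\Omega)=O(N^{-a})$ for every $a>0$, then
\[
\lim_{s\to\infty}\frac{\ln c_s(f,\Omega)}{\ln E_s(f,\Omega)}=1 ,
\]
and the residual bound (\ref{reliable}) certifies $E_s(f,\Omega)^{1+o(1)}$ with $s$ products.
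\end{cor}

\begin{proof}
Fix $\gamma>0$ and take $N=\lceil E_s^{-\gamma}\rceil$. Then $N^{10}E_N=O(N^{-2/\gamma})=O(E_s^2)$. For large $s$, (\ref{lower}) gives $c_s\ge E_s/(2CN^{10})$, which is at least a constant times $E_s^{1+10\gamma}$. As $\gamma$ is arbitrary, this and (\ref{upper}) give the limit. The last claim follows from Proposition \ref{prop:res}, since $\ln s=o(\ln(1/E_s))$.
\end{proof}

\begin{rem}
Determinism cannot be dropped. If the products $AX$ are supplied as auxiliary data, one product with a random combination of the columns checks them all, as in Freivalds' test \cite{Fre}. Suppose, however, that a randomized test receives only $m$ auxiliary vectors and forms $q$ products $A\bx$, each with $\bx$ in the span of the vectors it holds. All these $\bx$ lie in one block Krylov subspace of dimension at most $(m+2)q$. Such a test cannot distinguish $A$ from the matrices constructed below with $s=(m+2)q$.
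\end{rem}

\subsection{The lower bound for rational functions on a compact set}

In this subsection $\Omega$ is compact and $f=P/Q$, where $\deg P,\deg Q\le N$ and $Q$ has no zeros in $\Omega$. We assume $s<N$. Both $c_s$ and $E_s$ are invariant under affine changes of the variable. Mapping a diameter of $\Omega$ to $[-1,1]$, we may assume that
\[
[-1,1]\subset\Omega\subset\{|z|\le2\}.
\]
Let $\cR=\{p/Q:\deg p<N\}$, with the norm $\|g\|^2=\int_{\partial\Omega}|g|^2|d\zeta|$. If $\Omega$ is a segment, it is traversed twice. Let $g_1,\ldots,g_N$ be an orthonormal basis of $\cR$. By (\ref{bezout}) there is an $N\times N$ matrix $G$ such that
\begin{equation}\label{G}
f[\xi,\eta]=\sum_{k,l=1}^NG_{kl}\,g_k(\xi)g_l(\eta).
\end{equation}
We first bound $E_s$ by a singular value of $G$. We then replace $G$ by a weighted Loewner matrix, and finally realize that matrix by perturbations which the test cannot see.

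Let $\psi$ map $|w|>1$ conformally onto the complement of $\Omega$, with $\psi(\infty)=\infty$ and $\psi'(\infty)>0$. The Faber coefficients of $f$ are
\[
a_k=\frac1{2\pi\ii}\int_{|w|=R}f(\psi(w))w^{-k-1}dw,\qquad k\ge0,
\]
with $R>1$ close to $1$. The function $F(w)=\sum_{k\ge0}a_kw^k$ is analytic on the closed unit disk $\mathbb D$. We use two known facts.

(i) The Faber operator $\mathcal F$ is linear and satisfies $\mathcal FF=f$. For convex $\Omega$ we have $\|\mathcal Fh\|_\Omega\le3\|h\|_{\mathbb D}$. It maps rational functions of degree at most $s$ without poles in $\mathbb D$ to rational functions of degree at most $s$ without poles in $\Omega$; see \cite{BR,Ell}.

(ii) If the Hankel matrix $\Gamma=(a_{i+j+1})_{i,j\ge0}$ has finite rank, then $F$ is rational and $E_s(F,\mathbb D)\le2\sum_{j>s}\sigma_j(\Gamma)$. This is Kronecker's theorem together with Glover's bound \cite{Glover}, transferred to the disk.

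\begin{lemma}\label{lem:hankel}
We have $E_s(f,\Omega)\le6N\sigma_{s+1}(G)$.
\end{lemma}

\begin{proof}
For $i\ge0$ define
\[
\lambda_i(g)=\frac1{2\pi\ii}\int_{|w|=R}g(\psi(w))\,\psi'(w)^{1/2}w^{-i-1}dw .
\]
Bessel's inequality, with $R\to1$, gives $\sum_i|\lambda_i(g)|^2\le\|g\|^2/(2\pi)$ for $g\in\cR$. So the matrix $T=(\lambda_i(g_k))$ has norm at most $1$. For $|w_0|>R$, the residue theorem in $|w|>R$ shows that $\lambda_i$ takes the value $\psi'(w_0)^{-1/2}w_0^{-i-1}$ on the function $\xi\mapsto1/(\psi(w_0)-\xi)$. For $R'$ slightly larger than $R$, Cauchy's formula reads
\[
f[\xi,\eta]=\frac1{2\pi\ii}\int_{|w|=R'}\frac{f(\psi(w))\,\psi'(w)}{(\psi(w)-\xi)(\psi(w)-\eta)}\,dw .
\]
Applying $\lambda_i$ in $\xi$ and $\lambda_j$ in $\eta$ to the right-hand side gives $a_{i+j+1}$. By (\ref{G}), $\Gamma=TGT^\TT$. Thus $\Gamma$ has rank at most $N$ and $\sigma_j(\Gamma)\le\sigma_j(G)$. The lemma follows from (i) and (ii).
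\end{proof}

An eigenvalue can be perturbed within $\Omega$ only if it has some room. We create this room by moving a point $\zeta\in\Omega$ to $(1-\theta)\zeta$. The next lemma shows that the loss is a power of $N$, however close the poles of $f$ are to $\Omega$.

\begin{lemma}\label{lem:sample}
There are $\zeta_i\in\Omega$ and $\theta_i\in[0,1]$, $i=1,\ldots,N$, such that the points $\xi_i=(1-\theta_i)\zeta_i$ satisfy
\begin{equation}\label{room}
6N\theta_i\le|\xi_i-\alpha|\quad\mbox{for every zero $\alpha$ of $Q$},
\end{equation}
and
\begin{equation}\label{sample}
\|g\|^2\le CN^7\sum_{i=1}^N\theta_i|g(\xi_i)|^2\quad\mbox{for every }g\in\cR .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ consist of the zeros of $Q$ and the point $3$, and put $d(\zeta)={\rm dist}(\zeta,Z)$. Then $0<d\le5$ on $\Omega$. Let $g=p/Q\in\cR$ be nonzero, and put $M=\max_\Omega d|g|^2$.

{\it Step 1.} We show that $\|g\|^2\le CN^3M$. Fix $\alpha\in Z$. For $k\in\mathbb Z$ let
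\[
U_k=\{\zeta\in\partial\Omega:\ d(\zeta)=|\zeta-\alpha|\in[2^k,2^{k+1})\},\qquad m_k=\sup_{U_k}d|g|^2\le M,
\]
with $m_k=0$ if $U_k$ is empty. Only finitely many $U_k$ are nonempty. By convexity, the part of $\partial\Omega$ in a disk is not longer than the circumference of the disk. Hence $\int_{U_k}|g|^2|d\zeta|\le4\pi m_k$. Since $Z$ has at most $N+1$ points, it suffices to show that $\sum_km_k\le CN^2M$.

The function $g$ has fewer than $2N$ finite zeros and poles $a$, counted with multiplicity. Call $k$ exceptional if $2^k/(4N)\le|a-\alpha|\le2^{k+3}N$ for one of them. Each $a$ accounts for at most $1+\log_2(32N^2)\le8N$ values of $k$. So the exceptional indices contribute at most $16N^2M$.

Group the other indices according to the set of those $a$ with $|a-\alpha|<2^k/(4N)$. These sets are nested, so there are at most $2N$ groups. Let $k$ belong to a given group and let $\zeta\in U_k$. For $a$ in the set, $|\zeta-a|/|\zeta-\alpha|$ is within $1/(4N)$ of $1$. For the remaining $a$, the same holds for $|\zeta-a|/|\alpha-a|$. Since $(1-1/(4N))^{2N}\ge1/2$, there are $b>0$ and an integer $\nu$, depending only on the group, such that
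\[
\tfrac14\,b|\zeta-\alpha|^{2\nu+1}\le d(\zeta)|g(\zeta)|^2\le4b|\zeta-\alpha|^{2\nu+1}.
\]
The exponent is odd, so its modulus is at least $1$. Among the indices of the group with $U_k$ nonempty, let $k_*$ be the largest if $\nu\ge0$ and the smallest if $\nu<0$. Comparison with a point of $U_{k_*}$ gives $m_k\le32\cdot2^{-|k-k_*|}M$. Each group therefore contributes at most $CM$, which completes Step 1.

{\it Step 2.} Let $\mathcal P$ be the compact set of pairs $(\zeta,\theta)$ with $\zeta\in\Omega$ and $0\le\theta\le\theta_\zeta:=d(\zeta)/(8N)$, and write $\xi=(1-\theta)\zeta$. On $\mathcal P$ we have $\theta<1$ and $|\xi-\zeta|\le d(\zeta)/(4N)$. Consequently $|\xi-\alpha|\ge\frac34d(\zeta)\ge6N\theta$ for $\alpha\in Z$, and $|Q(\xi)|\le e^{1/4}|Q(\zeta)|$.

Fix $\zeta$, and let $m$ be the maximum modulus of the polynomial $\theta\mapsto p((1-\theta)\zeta)$ on $[0,\theta_\zeta]$. By Markov's inequality its derivative is bounded there by $2N^2m/\theta_\zeta$. So there is $\theta\in[\theta_\zeta/(4N^2),\theta_\zeta]$ with $|p(\xi)|\ge m/2\ge|p(\zeta)|/2$. For this $\theta$ we have $|g(\zeta)|\le3|g(\xi)|$ and $d(\zeta)\le32N^3\theta$. Together with Step 1, this gives
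\begin{equation}\label{maxP}
\|g\|^2\le CN^6\max_{\mathcal P}\theta|g(\xi)|^2 .
\end{equation}

{\it Step 3.} By (\ref{maxP}), the functionals $g\mapsto\theta^{1/2}g(\xi)$ with $(\zeta,\theta)\in\mathcal P$ span the dual of $\cR$. Choose $N$ pairs in $\mathcal P$ that maximize $|\det(\theta_i^{1/2}g_k(\xi_i))|$. The maximum is positive. By Cramer's rule, each of the functionals is a combination of the $N$ chosen ones with coefficients of modulus at most $1$. Thus $\max_{\mathcal P}\theta|g(\xi)|^2\le N\sum_i\theta_i|g(\xi_i)|^2$, and (\ref{sample}) follows.
\end{proof}

With these points we form the weighted Loewner matrix
\[
L=\big(\theta_i^{1/2}\theta_j^{1/2}f[\xi_i,\xi_j]\big)_{i,j=1}^N .
\]

\begin{lemma}\label{lem:adv}
We have $\sigma_{s+1}(L)\le4N^2c_s(f,\Omega)$.
\end{lemma}

\begin{proof}
Let $m=sN+2$, let ${\bf 1}\in\mathbb C^N$ be the vector of ones, and put
\[
A=I_m\otimes{\rm diag}(\xi_i),\qquad\Theta=I_m\otimes{\rm diag}(\theta_i^{1/2}),\qquad\bv={\bf e}_1\otimes{\bf 1}/\sqrt N .
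\]
Then $A\in\cM(\Omega)$. Consider any run of a reliable test with $s$ products on $A$ and $\bv$. Let $\by$ be the approximation, $\beta$ the output, and $\cS$ the span of the multiplied vectors. We must show that $\sigma_{s+1}(L)\le4N^2\beta$.

Choose a unit vector ${\bf c}\in\mathbb C^m$ with ${\bf c}\perp{\bf e}_1$ and ${\bf c}\otimes\mathbb C^N\perp\cS$. This imposes at most $sN+1$ linear conditions. The vectors ${\bf a}\in\mathbb C^N$ with ${\bf e}_1\otimes{\bf a}\perp\Theta\cS$ form a subspace of codimension at most $s$. By the minimax principle it contains a unit vector ${\bf a}$ with $\|L\bar{\bf a}\|_2\ge\sigma_{s+1}(L)$. Choose a unit vector ${\bf b}$ with ${\bf b}^\TT L\bar{\bf a}=\|L\bar{\bf a}\|_2$, and set
\[
\Delta=({\bf c}\otimes{\bf b})({\bf e}_1\otimes{\bf a})^\HH+({\bf e}_1\otimes{\bf a})({\bf c}\otimes{\bf b})^\HH,\qquad A_\tau=A+\tau\Theta\Delta\Theta .
\]
The matrix $\Delta$ is Hermitian with rank two and norm one, and $\Theta\Delta\Theta$ vanishes on $\cS$.

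Let $\tau\in[-1,1]$, and let $\bw=(w_{ji})$ be a unit vector. Then
\[
\bw^\HH A_\tau\bw=\sum_{j,i}|w_{ji}|^2(1-\theta_i)\zeta_i+\eta\sum_{j,i}|w_{ji}|^2\theta_i
\]
for some $\eta\in[-1,1]$. This is a convex combination of points of $\Omega$, so $A_\tau\in\cM(\Omega)$. Put $\bu={\bf c}\otimes{\bf 1}/\sqrt N$ and $h(\tau)=\bu^\HH(f(A_\tau)\bv-\by)$. By (\ref{adv}), $|h|\le\beta$ on $[-1,1]$. Since $A$ is diagonal, the Dalecki\u{\i}--Kre\u{\i}n formula for the derivative of a matrix function \cite{Higham} gives
\begin{equation}\label{deriv}
h'(0)=\frac1N\,{\bf b}^\TT L\bar{\bf a}\ge\frac{\sigma_{s+1}(L)}{N}.
\end{equation}

It remains to bound $h'(0)$ by $\beta$. For a zero $\alpha$ of $Q$, (\ref{room}) gives $\|\Theta(A-\alpha I)^{-1}\Theta\|_2\le1/(6N)$. As $\Delta$ has rank two,
\[
d_\alpha(\tau):=\frac{\det(A_\tau-\alpha I)}{\det(A-\alpha I)}=(1+\mu_1\tau)(1+\mu_2\tau),\qquad|\mu_1|,|\mu_2|\le\frac1{6N},
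\]
and $d_\alpha(\tau)(A_\tau-\alpha I)^{-1}$ is a polynomial in $\tau$ of degree at most two. Let $q$ be the product of the $d_\alpha$ over the zeros of $Q$, with multiplicity. The partial fraction expansion of $f$ shows that $qh$ is a polynomial of degree at most $2N$. Moreover $q(0)=1$, $|q'(0)|\le1/3$, and $|q|\le e^{1/3}$ on $[-1,1]$. Bernstein's inequality gives $|(qh)'(0)|\le2Ne^{1/3}\beta$. Hence
\[
|h'(0)|\le2Ne^{1/3}\beta+\beta/3\le4N\beta ,
\]
and (\ref{deriv}) completes the proof.
\end{proof}

By (\ref{G}) we have $L=JGJ^\TT$ with $J=(\theta_i^{1/2}g_k(\xi_i))$, and (\ref{sample}) says that $\|J^{-1}\|_2^2\le CN^7$. The three lemmas therefore give
\begin{equation}\label{ratcase}
E_s(f,\Omega)\le6N\sigma_{s+1}(G)\le CN^8\sigma_{s+1}(L)\le CN^{10}c_s(f,\Omega).
\end{equation}
The inequality between the outer terms also holds for $s\ge N$, since then $E_s=0$.

\subsection{Proof of Theorem \ref{thm:main}}

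For (\ref{upper}), let $r=P/Q$ have degree at most $s$, with $Q\ne0$ on $\Omega$. The test receives one auxiliary vector $\bw$ and forms $A\bw,\ldots,A^s\bw$. If $Q(A)\bw\ne\bv$ it returns $\infty$. Otherwise it returns
\begin{equation}\label{test}
\beta=\|\by-P(A)\bw\|_2+\kappa\|f-r\|_\Omega .
\end{equation}
It is reliable by (\ref{cp}). The choice $\bw=Q(A)^{-1}\bv$, $\by=r(A)\bv$ shows that it certifies $\kappa\|f-r\|_\Omega$.

For (\ref{lower}), let $r$ be a rational function of degree at most $N$ that is bounded on $\Omega$, and put $\Omega_j=\Omega\cap\{|z|\le j\}$. Since $c_s(r,\Omega_j)\le c_s(r,\Omega)$, (\ref{ratcase}) gives
\[
E_s(r,\Omega_j)\le b:=CN^{10}c_s(r,\Omega)
\]
for all large $j$. Choose polynomials $P_j,Q_j$ of degree at most $s$ such that $|rQ_j-P_j|\le(b+1/j)|Q_j|$ on $\Omega_j$ and the coefficient vector of $Q_j$ has norm one. The $P_j$ are bounded on a fixed segment, so a subsequence of $(P_j,Q_j)$ converges to a pair $(P,Q)$ with $Q\not\equiv0$. Then $|r-P/Q|\le b$ on $\Omega$ away from the zeros of $Q$. As $\Omega$ has no isolated points, $P/Q$ in lowest terms has no poles in $\Omega$. Thus $E_s(r,\Omega)\le b$.

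Adding $\kappa\|f-r\|_\Omega$ to the output of a reliable test for $f$ gives a reliable test for $r$. Therefore
\[
E_s(f,\Omega)\le\|f-r\|_\Omega+CN^{10}\big(c_s(f,\Omega)+\kappa\|f-r\|_\Omega\big).
\]
Taking the infimum over $r$ proves (\ref{lower}).\qed

\section{The cost of certifying $\varphi$-functions}

We now turn to exponential integrators. We write
\[
s(\varepsilon;f,\Omega)=\min\{s:\ c_s(f,\Omega)\le\varepsilon\}
\]
for the number of products needed to certify the error $\varepsilon$.

\subsection{The $\varphi$-functions of Hermitian positive semidefinite matrices}

Let $\Lambda=1/9.28903\ldots$ be Halphen's constant. Suppose that $g(z)=u_0(z)+u_1(z)e^{-z}$ is bounded on $[0,\infty)$, where $u_0$ and $u_1\not\equiv0$ are real rational functions. Then
\begin{equation}\label{halphen}
\lim_{s\to\infty}E_s(g,[0,\infty))^{1/s}=\Lambda .
\end{equation}
For real approximants this is due to Gonchar and Rakhmanov \cite{GR} when $g=e^{-z}$, and to Stahl and Schmelzer \cite{SS} in general. Complex coefficients reduce the error by at most a factor two; this is Levin's theorem \cite{Levin}, applied after a M\"obius map of $[0,\infty]$ onto $[-1,1]$.

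\begin{theorem}\label{thm:herm}
For every fixed $\ell\ge0$ we have $c_s(f_\ell,[0,\infty))^{1/s}\to\Lambda$, and hence
\[
s(\varepsilon;f_\ell,[0,\infty))=(1+o(1))\frac{\ln(1/\varepsilon)}{\ln9.28903\ldots},\qquad\varepsilon\to0 .
\]
For every fixed $p$, asymptotically the same number of products certifies $f_0(A)\bv,\ldots,f_p(A)\bv$ simultaneously.
\end{theorem}

\begin{proof}
The first claim follows from (\ref{halphen}) and Corollary \ref{cor}. For the second, subtract from $(1+z)^pf_p(z)$ a polynomial such that the difference $g$ is bounded on $[0,\infty)$. Then (\ref{halphen}) applies to $g$. By (\ref{rec}),
\[
f_\ell(z)=\frac{w_\ell(z)+(-z)^{p-\ell}g(z)}{(1+z)^p},\qquad0\le\ell\le p,
\]
with polynomials $w_\ell$, and $\deg w_\ell\le p$ because $f_\ell$ and $g$ are bounded. Replace $g$ by an approximant $P/Q$ of degree at most $s-p$ with error $\Lambda^{(1+o(1))s}$. This gives approximants to all the $f_\ell$, of degree at most $s$, with no larger error and with the common denominator $(1+z)^pQ$. The tests (\ref{test}) for these approximants use the same $s$ products.
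\end{proof}

\begin{rem}
Asymptotically, each product certifies $0.968$ decimal digits, and no deterministic test does better. The count does not depend on $\|A\|_2$, whereas the degree of a polynomial approximation of fixed accuracy grows without bound. Because the denominator is common, the witnesses of Proposition \ref{prop:res} also share one matrix $X$. Common poles were used for computing $\varphi$-functions in \cite{ST}.
\end{rem}

\begin{rem}
Corollary \ref{cor} does not require $f$ to be smooth. For $0<\alpha<1$, Stahl's theorem \cite{Stahl} and \cite{Levin} give $\ln E_s(z^\alpha,[0,1])\sim-2\pi\sqrt{\alpha s}$. Hence $s(\varepsilon;z^\alpha,[0,1])\sim\ln^2(1/\varepsilon)/(4\pi^2\alpha)$.
\end{rem}

\subsection{The exponential of accretive matrices}

Let $\mathbb C_+=\{{\rm Re}\,z\ge0\}$ and $\Omega_\omega=\mathbb C_+\cap\{|z|\le\omega\}$. When $\varepsilon$ is fixed and $\omega$ is large, the factor $N^{10}$ in (\ref{lower}) is too costly. We use instead a matrix whose Loewner matrix is a multiple of the identity.

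\begin{lemma}\label{lem:skew}
Let $N,K\ge1$ be integers, $\lambda_j=\pi(2j-N-1)$, $A=\ii\,{\rm diag}(\lambda_1,\ldots,\lambda_N)$ and $\bv={\bf 1}/\sqrt N$. For every subspace $\cS$ of dimension at most $s$ and every $\by$, there is a skew-Hermitian $B$ that agrees with $A$ on $\cS$ and satisfies
\[
\|B\|_2\le\pi(N+K),\qquad\|e^{-B}\bv-\by\|_2\ge1-\frac sN-\frac1{4K}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\cS^\perp$, and put $A_\tau=A+\ii\tau\Pi$ and $h(\tau)=\bv^\HH e^{-A_\tau}\bv$. The numbers $e^{-\ii\lambda_j}$ are all equal, so $f_0[\ii\lambda_j,\ii\lambda_k]=0$ for $j\ne k$. The Dalecki\u{\i}--Kre\u{\i}n formula gives
\[
|h'(0)|={\rm trace}(\Pi)/N\ge1-s/N .
\]
The function $h$ is entire, and $|h(\tau)|\le e^{|{\rm Im}\,\tau|}$. Such functions satisfy the interpolation formula \cite[Chapter 11]{Boas}
\[
h'(0)=\frac4{\pi^2}\sum_{k=0}^\infty(-1)^k\,\frac{h(\tau_k)-h(-\tau_k)}{(2k+1)^2},\qquad\tau_k=(k+\tfrac12)\pi .
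\]
Let $\beta$ be the largest of the numbers $\|e^{-A_\tau}\bv-\by\|_2$ with $\tau=\pm\tau_k$ and $k<K$, and let $B$ be a matrix $A_\tau$ attaining it. The differences in the sum are at most $2\beta$ in modulus for $k<K$, and at most $2$ otherwise. Since $\sum_{k\ge0}(2k+1)^{-2}=\pi^2/8$ and $\sum_{k\ge K}(2k+1)^{-2}\le1/(4K)$, we obtain $|h'(0)|\le\beta+1/(4K)$.
\end{proof}

\begin{theorem}\label{thm:exp}
For $\omega\ge2$ and $0<\varepsilon<1$,
\[
(1-\varepsilon)\frac\omega\pi-C\sqrt\omega\le s(\varepsilon;f_0,\Omega_\omega)\le\frac\omega\pi+C\sqrt\omega\,\ln\frac{2\omega}\varepsilon .
\]
The lower bound holds already for skew-Hermitian matrices of norm at most $\omega$. Moreover, $c_s(f_0,\mathbb C_+)=1$ for every $s$.
\end{theorem}

\begin{proof}
For the lower bound we may assume that $\omega$ is large. Take $K=\lceil\sqrt\omega\rceil$ and $N=\lfloor\omega/\pi\rfloor-K$. By Lemma \ref{lem:skew} and (\ref{adv}), $c_s\le\varepsilon$ implies $s\ge(1-\varepsilon)N-N/(4K)$, which gives the bound. Letting $N,K\to\infty$ in the lemma gives $c_s(f_0,\mathbb C_+)\ge1$. The test that returns $1+\|\by\|_2$ shows that equality holds.

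For the upper bound let $a=\varepsilon/(3\kappa)$. By (\ref{upper}) it suffices to approximate $e^{-z}$ within $3a$ on $\Omega_\omega$. On $\mathbb C_+$ we have $|e^{-z}-(e^z+a)^{-1}|\le2a$. With $u=z-\ln a$,
\[
\frac a{e^z+a}=\frac12-\sum_{k=0}^\infty\frac{2u}{u^2+(2k+1)^2\pi^2}.
\]
Put $\gamma=\omega^{-1/2}$ and $m=\lceil(1+\gamma)(\omega+\ln(1/a))/(2\pi)\rceil$, so that $|u|\le2m\pi/(1+\gamma)$ on $\Omega_\omega$. We keep the terms with $k<m$, which have $2m$ poles, all in ${\rm Re}\,z<0$. The sum of the other terms is analytic for $|u|\le2m\pi$, and its modulus there is at most
\[
\frac{4m}{\pi}\sum_{k\ge m}\frac1{(2k+1-2m)^2}\le2m .
\]
By Cauchy's estimates, its Taylor polynomial of degree $d$ in $u$ has error at most $2m\gamma^{-1}(1+\gamma)^{-d}$ on $\Omega_\omega$. This is at most $a^2$ for some $d\le C\sqrt\omega\ln(2\omega/\varepsilon)$. After division by $a$ we obtain a rational function of degree at most $2m+d$ with total error at most $3a$.
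\end{proof}

\begin{rem}
For skew-Hermitian $A$ with $\|A\|_2\le\omega$ and fixed $\varepsilon$, a Chebyshev expansion computes $e^{-A}\bv$ with $(1+o(1))\omega$ products \cite{TK}. So in the worst case, checking is cheaper than recomputing by a factor of at most $\pi/(1-\varepsilon)+o(1)$. The threshold $\omega/\pi$ is known for unitary rational approximation of the exponential on an imaginary interval \cite{JS}.
\end{rem}

\subsection{The $\varphi_\ell~(\ell\ge1)$ functions of accretive matrices}

In contrast to the exponential, the higher $\varphi$-functions can be certified on the whole half plane, at a cost that is algebraic in the tolerance.

\begin{theorem}\label{thm:phi}
For $s\ge\ell\ge1$,
\[
\frac1{4\pi^\ell(2s+2\ell+1)^\ell}\le c_s(f_\ell,\mathbb C_+)\le\frac{2\kappa}{s^\ell}.
\]
In particular, $s(\varepsilon;f_\ell,\mathbb C_+)=\Theta(\varepsilon^{-1/\ell})$ as $\varepsilon\to0$ for fixed $\ell$.
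\end{theorem}

\begin{proof}
Take $A$ and $\bv$ from Lemma \ref{lem:skew} with $N=2(s+\ell)$ and $K=1$. Consider a run of a reliable test with $s$ products, approximation $\by_\ell$ and output $\beta$. Define
\[
\by_{j-1}=-A\by_j+\frac{\bv}{(j-1)!},\qquad j=\ell,\ldots,1,
\]
so that the defects (\ref{defect}) vanish. Let $\cS$ be spanned by $\by_1,\ldots,\by_\ell$ and the vectors multiplied by the test. The lemma gives a skew-Hermitian $B$ that agrees with $A$ on $\cS$, with $\|B\|_2\le\pi(N+1)$ and $\|e^{-B}\bv-\by_0\|_2\ge1/4$. By (\ref{rec}),
\[
e^{-B}\bv-\by_0=(-B)^\ell\big(f_\ell(B)\bv-\by_\ell\big).
\]
Now (\ref{adv}) yields $1/4\le\pi^\ell(N+1)^\ell\beta$, which is the lower bound.

For the upper bound let $R_s$ be the $(s,s)$ Pad\'e approximant of $e^{-z}$. It is analytic and bounded by $1$ on $\mathbb C_+$, and
\[
|e^{-z}-R_s(z)|\le2\min\{1,(|z|/s)^{2s+1}\}
\]
on the imaginary axis \cite{GLP}. The function
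\[
r(z)=(-z)^{-\ell}\Big(R_s(z)-\sum_{j=0}^{\ell-1}\frac{(-z)^j}{j!}\Big)
\]
has a removable singularity at $0$ and vanishes at infinity, so it is rational of degree at most $s$. The difference $f_\ell-r=(-z)^{-\ell}(e^{-z}-R_s)$ is analytic and bounded on $\mathbb C_+$, and its modulus is at most $2s^{-\ell}$ on the imaginary axis. The Phragm\'en--Lindel\"of principle gives $E_s(f_\ell,\mathbb C_+)\le2s^{-\ell}$, and (\ref{upper}) completes the proof.
\end{proof}

\end{document}
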